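# The Marginals of Ferromagnetic Belief Propagation: Exact Error Exponents and a Second Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Koehler (2019) showed that loopy belief propagation (BP), started from the all-ones messages, approximates the Bethe free energy of any ferromagnetic Ising model at a dimension-free rate. For the marginals, such rates were known only at high temperature or in a field bounded away from zero. We determine the worst-case behaviour of the marginals without either assumption. For couplings at most $\beta$ and degrees at most $\Delta$, let $q=\max\{4,\ \log(\Delta-1)/\log\coth\beta\}$. Outside the uniqueness regime, the worst-case average error after $t$ iterations is $\Theta(t^{-2/q})$. The usual critical exponent $1/2$ therefore holds exactly up to a second threshold, $(\Delta-1)\tanh^4\beta=1$, and then decreases continuously to zero. The same threshold governs stability: changing the parameters by $\varepsilon$ moves the limiting marginals by $\Theta(\varepsilon^{1/(q-1)})$ on average in the worst case. Finally, on arbitrary $n$-vertex graphs with bounded couplings, the worst-case number of iterations needed to make every marginal $\delta$-accurate is $\Theta(\sqrt n/\delta^2)$.

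## 1. Introduction

Belief propagation is a standard method for approximate inference in graphical models. Its fixed points are the critical points of the Bethe free energy (Yedidia et al., 2005), and its main output is a list of estimated marginals. This paper asks how many iterations these estimates need, and how sensitive they are to errors in the model. We answer both questions for ferromagnetic Ising models with non-negative fields.

**Correlation decay.** When the interactions are weak, the BP update is a contraction. The marginals then converge exponentially fast and are stable under perturbations (Tatikonda and Jordan, 2002; Ihler et al., 2005; Mooij and Kappen, 2007). For ferromagnets in a uniform field $B>0$, Dembo and Montanari (2010, Theorem 2.6) proved exponential convergence at every temperature. Their constants depend on $B$, so the result gives no rate that is uniform over small fields.

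**Beyond correlation decay.** Koehler (2019) removed both restrictions for the objective value. On a graph with $n$ vertices, edge set $E$ and couplings at most $\beta$, he showed that $t$ iterations from the all-ones messages give the optimal Bethe free energy up to an error $\sqrt{8|E|n(1+\beta)/t}$.

**Objective value and marginals.** Koehler also observed that the objective can have very flat directions, so convergence in parameter space may be slower. To compute the optimal solution accurately, he gave a separate algorithm based on convex programming. This leaves open whether the marginals of BP itself converge at a dimension-free rate. Critical regular graphs suggest the rate $t^{-1/2}$. We show that a dimension-free rate exists for bounded degree, but that $t^{-1/2}$ is false at low temperature.

**Contributions.** Write $b=\Delta-1$ and $\theta=\tanh\beta$, and define $p$ by $b\theta^p=1$.

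- We prove that every marginal has error $O(n^{1/4}t^{-1/2})$, with no assumption on the degrees, and that this is sharp jointly in $n$ and $t$.
- We obtain the exact worst-case rate of the average error for all $p\ge1$. The exponent changes at $p=4$, beyond both the uniqueness threshold $p=1$ and the Kesten–Stigum threshold $p=2$. No logarithmic factors are lost, even at $p=4$.
- We bound the fraction of marginals whose error exceeds any given level. The bound is sharp for $p>2$.
- We obtain the exact modulus of continuity of the limiting marginals in the parameters. This gives a stopping rule for BP on an estimated model.

| Regime | Average error after $t$ iterations | Average effect of an $\varepsilon$-perturbation |
|---|---|---|
| $b\theta<1$ (known) | exponentially small | $O(\varepsilon)$ |
| $b\theta\ge1\ge b\theta^4$ | $\Theta(t^{-1/2})$ | $\Theta(\varepsilon^{1/3})$ |
| $b\theta^4>1$ | $\Theta(t^{-2/p})$ | $\Theta(\varepsilon^{1/(p-1)})$ |

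*Table 1: Worst case over ferromagnets of any size with couplings at most $\beta$ and degrees at most $\Delta$.*

**Related work.** The closest results are those of Koehler and of Dembo and Montanari described above. For the simpler mean-field iteration, Koehler also bounds the largest coordinate error by $((\|J\|_1+\|h\|_1)/t)^{1/3}$, using a quartic growth estimate and concavity of the objective above its optimum. Pemantle and Peres (2010) describe the zero-field magnetization at the root of a given tree with plus boundary through a nonlinear capacity. Müller-Hartmann and Zittartz (1974) found that a finite Cayley tree responds to a small field with a temperature-dependent exponent. Their example is our lower bound $\varepsilon^{1/(p-1)}$. The new statement is that nothing is worse than that example or a critical regular graph. Wainwright (2006) showed why stability matters when approximate inference is applied to a learned model. The tools we borrow are credited in Section 6.

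## 2. Ising Models and Belief Propagation

Consider a finite simple graph with $n$ vertices and edge set $E$, and let $\partial i$ be the set of neighbours of $i$. A *model* is a distribution on $\{\pm1\}^n$ of the form

$$
\mathbb P(\sigma)\propto\exp\Big(\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big),\qquad 0\le J_{ij}\le\beta,\quad 0\le h_i<\infty .
$$

We call $\theta_{ij}=\tanh J_{ij}$ the *strength* of the edge $ij$. For $\beta>0$ and $\Delta\ge3$, let $\mathcal M(\beta,\Delta)$ be the class of models, of any size, with degrees at most $\Delta$. Throughout,

$$
\theta=\tanh\beta,\qquad b=\Delta-1,\qquad p=\frac{\log b}{\log(1/\theta)},\qquad q=\max\{4,p\}.
$$

The positive constants $c,C$, and those implicit in $O$ and $\Theta$, depend only on $\beta$ and $\Delta$. They may change from line to line.

BP keeps a message $\nu_{i\to j}\in[0,1]$ on each directed edge. The update and the estimated marginals are

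$$
T(\nu)_{i\to j}=\tanh\Big(h_i+\sum_{k\in\partial i\setminus j}\operatorname{artanh}(\theta_{ki}\nu_{k\to i})\Big),\qquad
m_i(\nu)=\tanh\Big(h_i+\sum_{k\in\partial i}\operatorname{artanh}(\theta_{ki}\nu_{k\to i})\Big).
$$

Both maps are non-decreasing in $\nu$, $J$ and $h$. Let $\nu^0=\mathbf 1$ and $\nu^{t+1}=T(\nu^t)$. By monotonicity, $\nu^t$ decreases to the largest fixed point $\nu^*$ of $T$. Koehler (2019) proved that $\nu^*$ attains the global optimum of the Bethe free energy. This motivates the choice of target, but our proofs do not use it. We study

$$
m_i^*=m_i(\nu^*),\qquad e_i^t=m_i(\nu^t)-m_i^*\in[0,1].
$$

## 3. Asymptotic Behaviour of the Marginals

### 3.1 Uniform error

Our first result needs no bound on the degrees.

**Theorem 1 (Uniform error).** *For every model on $n$ vertices with couplings at most $\beta$, and every $t\ge1$,*

$$
\max_i e_i^t\le 19\,e^{3\beta}\,n^{1/4}\,t^{-1/2}.
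$$

*Conversely, suppose $p>2$. For all $n\ge C$ and $t\ge1$, some model in $\mathcal M(\beta,\Delta)$ with $n$ vertices has $\max_ie_i^t\ge c\min\{1,n^{1/4}t^{-1/2}\}$.*

The upper bound is proved in Section 7.3. All lower bounds are proved in Section 7.6.

For each $\beta>0$, the condition $p>2$ holds once $\Delta$ is large. Hence, for fixed $\beta$ and small $\delta$, the worst-case number of iterations for uniform accuracy $\delta$ is $\Theta(\sqrt n/\delta^2)$. In particular, a dimension-free guarantee must allow some marginals to be wrong.

### 3.2 Average error and the second critical temperature

**Theorem 2 (Average error).** *Suppose $p\ge1$. For $t\ge1$,*

$$
\sup_{\mathcal M(\beta,\Delta)}\ \frac1n\sum_ie_i^t=\Theta(t^{-2/q})=
\begin{cases}
\Theta(t^{-1/2}) & \text{if }(\Delta-1)\tanh^4\beta\le1,\\[2pt]
\Theta\big(t^{-2\log\coth\beta/\log(\Delta-1)}\big) & \text{if }(\Delta-1)\tanh^4\beta>1 .
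\end{cases}
$$

For $\Delta=4$, uniqueness ends at $\beta\approx0.35$ and the second threshold is at $\beta\approx1.00$. At $\beta=2$, the worst-case rate is about $t^{-1/15}$.

The degree bound is necessary. Without it, the worst-case average error does not tend to zero for any $\beta>0$ (Appendix C).

### 3.3 Distribution of the errors

The upper bound in Theorem 2 follows from an estimate on every quantile of the error.

**Theorem 3 (Error tail).** *For every model in $\mathcal M(\beta,\Delta)$, every $t\ge1$ and every $\delta\in(0,1]$,*

$$
\frac1n\#\{i:e_i^t\ge\delta\}\le C\min\{1,\ t^{-2}\delta^{-q}\}.
$$

*If $p>2$, then for all $t\ge1$ and $0<\delta\le c$, some model in the class attains this bound up to a constant factor.*

The upper bound is proved in Section 7.4. At any fixed tolerance, only a fraction $O(t^{-2})$ of the marginals is wrong. The temperature determines how fast this fraction grows as the tolerance shrinks.

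### 3.4 Sequential updates

A *sweep* updates every message once, one at a time, in an arbitrary order. The order may change between sweeps.

**Proposition 1 (Arbitrary sweeps).** *Theorems 1–3 remain true when the $t$ parallel iterations are replaced by $t$ sweeps from the all-ones messages. The lower bounds hold for every choice of orders.*

The proof is in Section 7.7.

## 4. Inference with Estimated Parameters

When a model is learned from data, BP runs on inexact parameters. Call two models on the same graph *$\varepsilon$-close* if each coupling and each field differs by at most $\varepsilon$.

**Theorem 4 (Stability).** *Suppose $p\ge1$. For $\varepsilon\in(0,1]$,*

$$
\sup\ \frac1n\sum_i\big|m_i^*(J,h)-m_i^*(J',h')\big|=\Theta\big(\varepsilon^{1/(q-1)}\big),
$$

*where the supremum is over $\varepsilon$-close pairs in $\mathcal M(\beta,\Delta)$.*

The upper bound is proved in Section 7.5. Together with Theorem 2, it shows that $t$ iterations on an $\varepsilon$-close model in the class recover the limiting marginals of the true model with average error

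$$
O\big(t^{-2/q}+\varepsilon^{1/(q-1)}\big).
$$

Neither term can be improved. They balance at $t=\varepsilon^{-q/(2q-2)}\le\varepsilon^{-2/3}$. So at every temperature, $\lceil\varepsilon^{-2/3}\rceil$ iterations reach the worst-case accuracy that BP would achieve if run forever, up to a constant factor.

## 5. Conclusion and Limitations

One exponent $q$ determines the worst-case convergence rate, error tail and stability of ferromagnetic BP marginals. It leaves its classical value $4$ when $(\Delta-1)\tanh^4\beta$ exceeds $1$.

We measure error against the limit of BP, which need not equal the Gibbs marginals on graphs with cycles. The proofs use non-negative fields and the all-ones initialization. The slow models depend on $t$ and have unequal couplings, so we do not determine the rate when all couplings are equal. The lower bounds in Theorems 1 and 3 are proved only for $p>2$, whereas Theorems 2 and 4 are sharp for all $p\ge1$. We have not optimized the dependence of the constants on $\beta$ and $\Delta$.

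## 6. Proof Techniques

**Upper bounds.** We introduce coordinates $x\ge0$, centred at $\nu^*$, in which passing a message along an edge is exactly multiplication by a number $\rho\le\theta$. Write $\bar a$ for the reverse of a directed edge $a$. The central quantity is

$$
W(x)=\sum_a\rho_a\,x_a^3\,x_{\bar a}.
$$

An inequality at a single vertex shows that $W$ is dissipated by a Lyapunov function $V$. This reduces BP on an arbitrary graph to the scalar inequality $V_{t+1}\le V_t-cV_t^2/n$, and gives $W(x^t)=O(n/t^2)$.

The quantity $W$ does not see an error that travels along an edge in one direction only. Such an error shrinks by a factor $\theta$ per step, but it may be copied to $b$ edges. Its total fourth power is therefore multiplied by at most $b\theta^4$. A truncation argument turns this observation into Theorems 3 and 4.

**Lower bounds.** Many nearly critical components each keep an error of order $t^{-1/2}$. A tree collects and amplifies these errors, while feeding back too little to create a non-zero fixed point. A second tree spreads the amplified error. The outcome is the following statement, proved in Appendix C.

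**Proposition 2 (Slow models).** *Suppose $p>2$. There are constants $c_1,C_1>0$ such that, for all integers $t\ge1$ and $K\ge0$, some model in $\mathcal M(\beta,\Delta)$ has the following properties. It has zero field, at most $C_1b^K$ vertices, and $\nu^*=0$. For each $0\le k\le K$, it has $b^k$ vertices with*

$$
e_i^t\ge c_1\theta^k\min\{1,\ b^{K/4}t^{-1/2}\}.
$$

**Borrowed tools.** Expanding around a fixed point in standardized spins comes from the loop series (Chertkov and Chernyak, 2006; Sudderth et al., 2007). Appendix Lemma 3 is Koehler's monotonicity of the dual Bethe functional, written in our coordinates. Appendix Lemma 2 uses the link between the Bethe Hessian and the non-backtracking matrix (Watanabe and Fukumizu, 2009). We solve scalar recursions near a neutral fixed point by passing to a negative power of the iterate. This classical device is used in the same form by Hayou et al. (2019, Appendix Lemmas 5 and 6). Everything we need is proved below.

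## 7. Proofs

### 7.1 Coordinates centred at the fixed point

Let $H_i=\operatorname{artanh}m_i^*\in[0,\infty)$ and $\gamma_i=\sinh H_i$. Let $\mathbb E_i$ denote expectation over a spin $\sigma=\pm1$ with mean $m_i^*$. Define

$$
\chi_i(\sigma)=\sigma e^{-\sigma H_i},\qquad X_i(z)=\frac{\sinh z}{\cosh(H_i+z)}=\cosh H_i\,\big(\tanh(H_i+z)-\tanh H_i\big).
$$

The map $X_i$ is an increasing, $1$-Lipschitz bijection from $[0,\infty]$ to $[0,e^{-H_i}]$. Checking the two values of $\sigma$ gives

$$
\mathbb E_i\chi_i=0,\qquad \chi_i^2=1-2\gamma_i\chi_i,\qquad 1+X_i(z)\chi_i(\sigma)=\frac{e^{z\sigma}}{\mathbb E_ie^{z\sigma}} .\tag{1}
$$

At vertex $i$, define $X_i(z)\oplus X_i(z')=X_i(z+z')$. This operation is commutative, associative and monotone, with neutral element $0$. By (1),

$$
(1+y\chi_i)(1+y'\chi_i)=(1+yy')\big(1+(y\oplus y')\chi_i\big),\qquad y\oplus y'=y+y'-yy'\big(2\gamma_i+y\oplus y'\big).\tag{2}
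$$

In particular, $\max\{y,y'\}\le y\oplus y'\le y+y'$.

For messages $\nu\ge\nu^*$, put

$$
x_{i\to j}=X_i\big(\operatorname{artanh}\nu_{i\to j}-\operatorname{artanh}\nu^*_{i\to j}\big)\in[0,e^{-H_i}]\subseteq[0,1].
$$

Let $x^+$ denote the coordinates of $T(\nu)$, and $x^t$ those of $\nu^t$. The map $x\mapsto x^+$ is monotone, and $x^t$ decreases to $0$. By Appendix Lemma 1, there are numbers $\rho_a=\rho_{\bar a}\in[0,\theta]$ such that, with $y_a=\rho_ax_a$,

$$
x^+_{i\to j}=\bigoplus_{k\in\partial i\setminus j}y_{k\to i},\qquad 0\le m_i(\nu)-m_i^*\le\xi_i(x):=\bigoplus_{k\in\partial i}y_{k\to i}.\tag{3}
$$

Call $x$ *admissible* if $x^+\le x$. Every $x^t$ is admissible. With sums over $a$ running over directed edges, define

$$
M(x)=\sum_a\log(1+\rho_ax_ax_{\bar a}),\qquad N(x)=\sum_i\log\mathbb E_i\prod_{k\in\partial i}(1+y_{k\to i}\chi_i),\qquad V=W+56M .
$$

### 7.2 The Lyapunov inequality

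**Lemma 1.** *Let $\kappa=1-\theta^2$. On any graph, every admissible $x$ satisfies*

$$
V(x^+)\le V(x)-\kappa W(x).\tag{4}
$$

*Moreover, $W(x^t)\le 26000\,n/(\kappa t)^2$ for all $t\ge1$.*

*Proof.* Apply Appendix Lemma 4 at each vertex $i$ to the list $(y_{k\to i})_{k\in\partial i}$, and sum over $i$. By (3),

$$
\sum_a\Big[\rho_ax_a(x^+_{\bar a})^3-\rho_a^3x_a^3x^+_{\bar a}\Big]\le56\Big[2N(x)-\sum_a\log(1+\rho_ax_ax^+_{\bar a})\Big].
$$

Since $x^+\le x$, the left side is at least $W(x^+)-\theta^2W(x)$. Appendix Lemma 3 gives $2N(x)\le M(x)$, so the right side is at most $56[M(x)-M(x^+)]$. This proves (4).

Let $P(x)=\sum_a\rho_ax_ax_{\bar a}$. Since $x\le1$, we have $V\le57P$. Pairing $a$ with $\bar a$ and using the AM–GM inequality gives $W\ge\sum_a\rho_a(x_ax_{\bar a})^2$. Appendix Lemma 2 gives $\sum_a\rho_a\le2n$, so $P^2\le2nW$ by Cauchy–Schwarz. Therefore $V_t=V(x^t)$ satisfies

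$$
V_{t+1}\le V_t-\frac{\kappa}{6498\,n}V_t^2 .
$$

While $V_{t+1}>0$, this gives $1/V_{t+1}-1/V_t\ge\kappa/(6498n)$. Hence $V_t\le6498n/(\kappa t)$.

Finally, sum (4) over the times $\lceil t/2\rceil,\dots,t$. There are at least $t/2$ of them, and $W$ is non-increasing along the iteration. Thus $\kappa(t/2)W(x^t)\le V_{\lceil t/2\rceil}\le12996\,n/(\kappa t)$. ∎

### 7.3 Upper bound in Theorem 1

Let $A_t=\max_i\xi_i(x^t)\le1$. By (3), we have $e_i^t\le A_t$ and $x^{t+1}_a\le A_t$ for all $i$ and $a$.

Fix $t\ge1$ and a non-isolated vertex $i$. Choose $k\in\partial i$ to minimize $r=x^{t+1}_{i\to k}$. Since $r\le\sum_{j\in\partial i}y^t_{j\to i}$,

$$
r^4\le\sum_{j\in\partial i}y^t_{j\to i}\,(x^{t+1}_{i\to j})^3\le W(x^t).
$$

Also $\xi_i(x^t)=y^t_{k\to i}\oplus r\le\theta A_{t-1}+r$. Isolated vertices have $\xi_i=0$, so $A_t\le\theta A_{t-1}+W(x^t)^{1/4}$. Iterating back to time $\lceil t/2\rceil$ and applying Lemma 1,

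$$
A_t\le\theta^{t/2}+\frac{W(x^{\lceil t/2\rceil})^{1/4}}{1-\theta}\le\frac1{\sqrt{(1-\theta)t}}+\frac{18\,n^{1/4}}{(1-\theta)^{3/2}\sqrt t}.
$$

The claim follows because $1/(1-\theta)\le e^{2\beta}$. ∎

### 7.4 Upper bounds in Theorems 2 and 3

The class $\mathcal M(\beta,\Delta)$ grows with $\beta$. In Sections 7.4 and 7.5 we may therefore assume $p=q\ge4$. Put

$$
\mu=b\theta^4=\theta^{4-q}\ge1,\qquad G(x,\ell)=\sum_a(x_a^4-\ell)_+ .
$$

Note that $G(x,\ell)=0$ for $\ell\ge1$.

**Lemma 2.** *For a model in $\mathcal M(\beta,\Delta)$, every admissible $x$ and every $\ell>0$ satisfy*

$$
G(x^+,\ell)\le\mu\,G(x,\ell\theta^{-4})+4b^4W(x).\tag{5}
$$

*Proof.* Fix a directed edge $i\to j$. If $\partial i=\{j\}$, then $x^+_{i\to j}=0$. Otherwise choose $a=(k\to i)$, with $k\ne j$, to maximize $y_a$. Write $x^+_{i\to j}=y_a\oplus r$, where $r$ combines the remaining inputs. Then $r\le(b-1)y_a$ and $r\le x^+_{\bar a}\le x_{\bar a}$. Consequently,

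$$
(x^+_{i\to j})^4\le y_a^4+4r(y_a+r)^3\le\theta^4x_a^4+4b^3\rho_ax_a^3x_{\bar a}.
$$

Subtract $\ell$, take positive parts and sum. Each $a$ is chosen by at most $b$ edges $i\to j$, which gives (5). ∎

We now show that, for $\delta\in(0,1]$,

$$
R:=\#\{a:x^t_a\ge\delta\}\le C\,n\,t^{-2}\delta^{-q}.\tag{6}
$$

Since $R\le\Delta n$, we may assume that $t$ exceeds a large constant and that $\delta\ge t^{-1/2}$. Let $\ell=\delta^4/b$, and let $k$ be the least integer with $\theta^{4k}\le\ell$. Then $1\le k\le C\log t\le t/4$ and $\theta^k\ge c\delta$. For $s\ge t/2$, applying (5) $k$ times and then Lemma 1 gives

$$
G(x^s,\ell)\le C\,n\,t^{-2}\sum_{j<k}\mu^j .\tag{7}
$$

*Case $q>4$.* The sum in (7) is at most $C\mu^k=C(\theta^k)^{4-q}\le C\delta^{4-q}$. Each edge counted by $R$ contributes at least $\delta^4/2$ to $G(x^t,\ell)$. This proves (6).

*Case $q=4$.* Here $\mu=1$ and $\theta^{-4}=b$. So (7) gives $G(x^s,\ell)\le Cn/t$ for $s\ge t/2$, and (5) rearranges to

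$$
G(x^s,\ell)-G(x^s,b\ell)\le G(x^s,\ell)-G(x^{s+1},\ell)+4b^4W(x^s).
$$

For $s\le t$ we have $x^s\ge x^t$, so the left side is at least $(b-1)\ell R\ge\delta^4R/2$. Sum over $\lceil t/2\rceil\le s\le t$. The right side telescopes, and we obtain $t\delta^4R/4\le Cn/t$. This proves (6).

By (3), a vertex with $e_i^t\ge\delta$ has an incoming edge with $x_a^t\ge\delta/\Delta$. Hence (6) gives the upper bound of Theorem 3. The upper bound of Theorem 2 follows by integrating over $\delta$, because

$$
\int_0^1\min\{1,A\delta^{-q}\}\,d\delta\le\tfrac43A^{1/q}\qquad(A\ge0).\tag{8}
$$

∎

### 7.5 Upper bound in Theorem 4

Replace the two parameter vectors by their coordinatewise minimum and maximum. By monotonicity, it suffices to treat $(J,h)\le(J',h')$. The map $J\mapsto\operatorname{artanh}(\nu\tanh J)$ is $1$-Lipschitz for $\nu\in[0,1]$. So the update and marginals for $(J',h')$ are dominated by those for $(J,h+\varepsilon')$, where $\varepsilon'=(\Delta+1)\varepsilon$. It remains to compare $(J,h)$ with $(J,h+\varepsilon')$.

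Use the coordinates of the model $(J,h)$. Let $x$ represent the largest fixed point of $(J,h+\varepsilon')$, and put $S=\sum_ax_a$. The perturbed fixed-point equation reads $x_{i\to j}=X_i(\varepsilon')\oplus x^+_{i\to j}$. Thus

$$
x^+\le x\le x^++\varepsilon',
$$

and $x$ is admissible. On the box $[0,x]$, the partial derivative of $V$ in coordinate $a$ is at most $4x_{\bar a}+112x_{\bar a}$. By (4),

$$
\kappa W(x)\le V(x)-V(x^+)\le116\,\varepsilon'S .
$$

Also $G(x,\ell)\le G(x^+,\ell)+4\varepsilon'S$. Lemma 2 now gives, for all $\ell>0$,

$$
G(x,\ell)\le\mu\,G(x,\ell\theta^{-4})+C\varepsilon S .
$$

Take $\ell=\delta^4/b$ with $\delta\in(0,1]$. If $q>4$, iterating as in (7) gives $G(x,\ell)\le C\varepsilon S\delta^{4-q}$. If $q=4$, we directly have $G(x,\ell)-G(x,b\ell)\le C\varepsilon S$. In both cases,

$$
\#\{a:x_a\ge\delta\}\le C\varepsilon S\,\delta^{-q}.
$$

This count is also at most $\Delta n$. By (8), $S/n\le C(\varepsilon S/n)^{1/q}$, and so $S/n\le C\varepsilon^{1/(q-1)}$.

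By (3), the two marginals at $i$ differ by at most $\varepsilon'+\sum_{k\in\partial i}x_{k\to i}$. Averaging over $i$ completes the proof. ∎

### 7.6 Lower bounds

We use Proposition 2 and Facts 1–3 of Appendix C.

**Theorem 1.** Take the largest $K$ with $C_1b^K\le n$. Add isolated vertices to reach size $n$, and apply Proposition 2 with $k=0$.

**Theorem 2.** Take the complete graph on $\Delta+1$ vertices, with zero field and strengths $1/b\le\theta$. All messages are equal and follow $\nu\mapsto\tanh(b\operatorname{artanh}(\nu/b))$. By strict convexity of $\operatorname{artanh}$, the only fixed point in $[0,1]$ is $0$. Since $\nu^{t+1}\ge\tanh\nu^t$, Fact 2 gives $e_i^t\ge\nu^{t+1}\ge(t+2)^{-1/2}$. This settles $1\le p\le4$.

For $p>4$, apply Proposition 2 with $k=K$ and $b^{K-1}<t^2\le b^K$. At least a fraction $1/C_1$ of the vertices has error at least $c_1\theta^K\ge c_1\theta\,t^{-2/p}$.

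**Theorem 3.** Let $\delta\le c_1$. First take the least $K\ge0$ with $b^K\ge t^2(\delta/c_1)^4$, and take $k=0$. One of at most $C_1b^K$ vertices has error at least $\delta$. This is a fraction at least $c\min\{1,t^{-2}\delta^{-4}\}$.

Next take $b^{K-1}<t^2\le b^K$, and the largest $k\le K$ with $c_1\theta^k\ge\delta$. Either $k=K$ or $b^{k+1}>(c_1/\delta)^p$. So the fraction of vertices with error at least $\delta$ is at least $b^{k-K}/C_1\ge c\min\{1,t^{-2}\delta^{-p}\}$. The better of the two examples gives the claim.

**Theorem 4.** Add the field $\varepsilon$ at every vertex of the complete graph above. The common limiting message satisfies $\operatorname{artanh}\nu\ge\varepsilon+\nu$. By Fact 3, $\nu\ge\min\{1/2,\varepsilon^{1/3}\}$, and each marginal is at least $\nu$. This settles $1\le p\le4$.

For $p>4$, take the complete $b$-ary tree of height $K$ with strengths $\theta$, where $K\ge1$ is least with $(b\theta)^{K-1}\ge1/\varepsilon$. In zero field, all limiting messages vanish. Now add the field $\varepsilon$ at the leaves. The limiting upward messages $f_k$ from height $k$ satisfy $f_0=\tanh\varepsilon$ and $f_{k+1}\ge\tanh(b\theta f_k)$. Fact 2 gives $f_{K-1}\ge c$.

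The root sends at least $\theta f_{K-1}$ to each child, so every leaf has marginal at least $c\theta^{K+1}$. Since $b\theta=\theta^{1-p}$, this is at least $c\,\varepsilon^{1/(p-1)}$. At least half of the vertices are leaves. ∎

### 7.7 Proof of Proposition 1

Suppose $\nu^*\le T(\nu)\le\nu$. Updating one message gives $\nu'$ with $T(\nu)\le\nu'\le\nu$, so again $\nu^*\le T(\nu')\le\nu'$. The messages therefore only decrease, and a sweep from $\nu$ ends below $T(\nu)$. After $t$ sweeps they lie between $\nu^*$ and $\nu^t$. This gives the upper bounds.

Conversely, consider a subgraph with $D$ directed edges. By monotonicity, its messages after $t$ sweeps dominate those of the isolated subgraph after $Dt$ parallel iterations. The complete graph above and each source gadget in Appendix C have $D\le C$. Apart from the bound on the sources, the lower estimates in Appendix C use only $T(\nu)\le\nu$. So the same examples work with $Dt$ in place of $t$. ∎

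## References

M. Chertkov and V. Y. Chernyak. Loop series for discrete statistical models on graphs. *Journal of Statistical Mechanics*, 2006.

A. Dembo and A. Montanari. Ising models on locally tree-like graphs. *Annals of Applied Probability*, 20(2):565–592, 2010.

S. Hayou, A. Doucet, and J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654, 2019.

A. T. Ihler, J. W. Fisher III, and A. S. Willsky. Loopy belief propagation: convergence and effects of message errors. *JMLR*, 6, 2005.

F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. *NeurIPS*, 2019. arXiv:1905.09992.

J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, 53, 2007.

E. Müller-Hartmann and J. Zittartz. New type of phase transition. *Physical Review Letters*, 33, 1974.

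R. Pemantle and Y. Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. *Annals of Probability*, 38, 2010.

E. B. Sudderth, M. J. Wainwright, and A. S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. *NeurIPS*, 2007.

S. Tatikonda and M. I. Jordan. Loopy belief propagation and Gibbs measures. *UAI*, 2002.

M. J. Wainwright. Estimating the "wrong" graphical model: benefits in the computation-limited setting. *JMLR*, 7, 2006.

Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NeurIPS*, 2009.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51, 2005.

## Appendix

### A. Properties of the largest fixed point

**Appendix Lemma 1 (Edges act linearly).** *There are $\rho_{ij}=\rho_{ji}\in[0,\theta_{ij}]$ for which (3) holds.*

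*Proof.* Write $\lambda_{i\to j}=\operatorname{artanh}\nu_{i\to j}$ and $u_{i\to j}=g(\lambda_{i\to j})$, where $g(\lambda)=\operatorname{artanh}(\theta_{ij}\tanh\lambda)$. Stars denote values at $\nu^*$. As functions of $\sigma'=\pm1$, we have $\sum_\sigma e^{J_{ij}\sigma\sigma'+\lambda\sigma}\propto e^{g(\lambda)\sigma'}$.

Draw $(\sigma,\sigma')$ with probability proportional to $\exp(J_{ij}\sigma\sigma'+\lambda^*_{i\to j}\sigma+\lambda^*_{j\to i}\sigma')$. Since $H_i=\lambda^*_{i\to j}+u^*_{j\to i}$, the two spins have means $m_i^*$ and $m_j^*$. Put $\rho_{ij}=\mathbb E[\chi_i(\sigma)\chi_j(\sigma')]$.

Every centred function of $\sigma'$ is a multiple of $\chi_j$, and $\mathbb E_j\chi_j^2=1$. Hence $\mathbb E[\chi_i(\sigma)\mid\sigma']=\rho_{ij}\chi_j(\sigma')$. On the other hand,

$$
\mathbb E\big[e^{(\lambda_{i\to j}-\lambda^*_{i\to j})\sigma}\,\big|\,\sigma'\big]\propto e^{(u_{i\to j}-u^*_{i\to j})\sigma'}.
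$$

Normalize both sides to have mean one and use (1). This gives

$$
X_j(u_{i\to j}-u^*_{i\to j})=\rho_{ij}\,x_{i\to j},\tag{9}
$$

which extends to $\nu_{i\to j}=1$ by continuity.

Differentiating (9) at the fixed point gives $\rho_{ij}=g'(\lambda^*_{i\to j})\cosh H_i/\cosh H_j\ge0$. Multiplying by the same identity for $j\to i$ gives $\rho_{ij}^2=g'(\lambda^*_{i\to j})g'(\lambda^*_{j\to i})\le\theta_{ij}^2$.

Finally, the BP update adds the increments $u_{k\to i}-u^*_{k\to i}$. By (9) and the definition of $\oplus$, this gives the formula for $x^+$. The second expression for $X_i$ gives $m_i(\nu)-m_i^*=\xi_i(x)/\cosh H_i$. ∎

**Appendix Lemma 2 (Total correlation).** *We have $\sum_{ij\in E}\rho_{ij}\le n$.*

*Proof.* Let $(Bv)_{i\to j}=\sum_{k\in\partial i\setminus j}\rho_{ki}v_{k\to i}$. By (2) and (3), $x^+=Bx+o(\|x\|)$ as $x\to0$.

Suppose the spectral radius of $B$ exceeds $1$, and take a corresponding non-zero eigenvector $v\ge0$. For small $s>0$ we have $(sv)^+\ge sv$. This follows from the expansion where $v_a>0$, and is trivial where $v_a=0$. Also $sv\le x^0$ for small $s$. By monotonicity $x^t\ge sv$ for all $t$, contradicting $x^t\to0$. So the spectral radius is at most $1$.

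For $s\in[0,1]$, let $r_{ij}=s\rho_{ij}$, and define the symmetric matrix $Q_s$ by

$$
(Q_sv)_i=v_i-\sum_{j\in\partial i}r_{ij}w_{j\to i},\qquad\text{where } w_{j\to i}=\frac{v_j-r_{ij}v_i}{1-r_{ij}^2}.
$$

Note that $w_{i\to j}+r_{ij}w_{j\to i}=v_i$. If $Q_sv=0$, it follows that $w=sBw$. For $s<1$ this forces $w=0$, and then $v=0$. Thus $Q_s$ is invertible for $s\in[0,1)$.

Since $Q_0=I$, continuity shows that $Q_1$ is positive semidefinite. Therefore

$$
0\le\mathbf 1^\top Q_1\mathbf 1=n-2\sum_{ij\in E}\frac{\rho_{ij}}{1+\rho_{ij}}\le n-\sum_{ij\in E}\rho_{ij}.\qquad∎
$$

**Appendix Lemma 3.** *Every admissible $x$ satisfies $2N(x)\le M(x)$.*

*Proof.* Let $a=(k\to i)$. By (2), the expectation at vertex $i$ in the definition of $N$ equals $1+\rho_ax_ax^+_{\bar a}$ times a factor independent of $x_a$. The coordinate $x^+_{\bar a}$ is also independent of $x_a$. Hence

$$
\frac{\partial(M-2N)}{\partial x_a}=\frac{2\rho_ax_{\bar a}}{1+\rho_ax_ax_{\bar a}}-\frac{2\rho_ax^+_{\bar a}}{1+\rho_ax_ax^+_{\bar a}},
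$$

which is non-negative at admissible points.

If $x$ is admissible and $x^+\le z\le x$, then $z^+\le x^+\le z$, so $z$ is admissible. Integrating along the segment gives $(M-2N)(x)\ge(M-2N)(x^+)$. The successive iterates of $x$ are admissible and are dominated by $x^t$, so they tend to $0$. The claim follows since $(M-2N)(0)=0$. ∎

### B. An inequality at a single vertex

Fix a vertex and drop its index. For a list $L=(y_1,\dots,y_d)$ in $[0,e^{-H})$, put $z_j=\bigoplus_{k\ne j}y_k$ and

$$
Z(L)=\mathbb E\prod_j(1+y_j\chi),\qquad \Lambda(L)=\sum_j(y_jz_j^3-y_j^3z_j),\qquad\Gamma(L)=2\log Z(L)-\sum_j\log(1+y_jz_j).
$$

**Appendix Lemma 4.** *For every such list, $\Lambda(L)\le56\,\Gamma(L)$.*

*Proof.* For $d\le2$, both sides vanish.

*The case $d=3$.* Let $s_1,s_2,s_3$ be the elementary symmetric polynomials in $y_1,y_2,y_3$. Below, $\{j,k,l\}=\{1,2,3\}$. By (2), $Z=(1+y_ky_l)(1+y_jz_j)$ for each $j$. Hence $\Gamma=\log(\Pi/Z)$, where

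$$
\Pi=\prod_{k<l}(1+y_ky_l)=1+s_2+s_1s_3+s_3^2\le8 .
$$

By (1), $\mathbb E\chi^3=-2\gamma$, so $Z=1+s_2-2\gamma s_3$. Therefore

$$
\Gamma\ge\frac{\Pi-Z}{\Pi}\ge\frac{s_3(s_1+2\gamma)}8 .
$$

Next, $z_j\le y_k+y_l$ gives

$$
\sum_jy_jz_j^3\le\sum_jy_j^3(y_k+y_l)+6s_1s_3 .
$$

The second identity in (2), together with $y_j,z_j\le1$, gives

$$
\sum_jy_j^3z_j=\sum_jy_j^3(y_k+y_l)-s_3\sum_jy_j^2(2\gamma+z_j)\ge\sum_jy_j^3(y_k+y_l)-s_3(6\gamma+s_1).
$$

Subtracting, $\Lambda\le s_3(7s_1+6\gamma)\le56\,\Gamma$.

*The case $d\ge4$.* Put $y'=y_1\oplus y_2$ and $r=y_3\oplus\dots\oplus y_d$. Consider the shorter lists

$$
L'=(y',y_3,\dots,y_d),\qquad L''=(y_1,y_2,r).
$$

Pair each entry of these lists with the $\oplus$-sum of the other entries of its list. The resulting pairs are the original $(y_j,z_j)$, together with $(y',r)$ and $(r,y')$. The two extra pairs cancel in $\Lambda$, so $\Lambda(L)=\Lambda(L')+\Lambda(L'')$.

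By (2), $Z(L)=(1+y_1y_2)Z(L')$ and $Z(L'')=(1+y_1y_2)(1+y'r)$. Thus $Z(L')Z(L'')=Z(L)(1+y'r)$, which gives $\Gamma(L)=\Gamma(L')+\Gamma(L'')$. Induction on $d$ completes the proof. ∎

### C. Construction of the slow models

We return to the original messages $\nu$ and record three elementary facts.

**Fact 1.** Let $s_k=\theta_{ki}\nu_{k\to i}$ for $k\in\partial i\setminus j$. Then $T(\nu)_{i\to j}$ is at least $\tanh(\sum_ks_k)$ and at least each $s_k$. If $h_i=0$, it is at most $\sum_ks_k$. The same bounds hold for $m_i(\nu)$, with $k\in\partial i$.

This follows from $\operatorname{artanh}s\ge s$ and subadditivity of $\tanh$ on $[0,\infty)$.

**Fact 2.** If $g,f_0>0$ and $f_{k+1}\ge\tanh(gf_k)$ for all $k$, then $f_k^{-2}\le\sum_{j<k}g^{-2j}+(g^kf_0)^{-2}$.

This follows by induction from $\coth^2z=1+1/\sinh^2z\le1+z^{-2}$.

**Fact 3.** For $0\le z\le1/2$, we have $\operatorname{artanh}z\le z+z^3$.

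**Proof of Proposition 2.**

*Step 1: the model.* For $0<\tau\le1/4$, the *gadget with parameter $\tau$* is the complete bipartite graph between two *hubs* and $\Delta$ *middle vertices* $w_1,\dots,w_\Delta$. Each of its edges has strength $\vartheta=\sqrt{(1-\tau)/b}$. Thus $1/(2b)\le\vartheta^2\le1/2$, and $\vartheta<\theta$ because $b\theta^2>1$. Set

$$
C_0=1+\sum_{j\ge0}(b\theta^2)^{-j},\qquad \alpha=\min\Big\{\frac\theta2,\Big(\frac{b^K}{8C_0t^2}\Big)^{1/4}\Big\},\qquad\omega=\frac{\alpha^3\sqrt t}{(b\theta)^K}.
$$

Then

$$
\omega^2(b\theta^2)^K=\frac{\alpha^6t}{b^K}\le\frac{\alpha^2}{8C_0t},\tag{10}
$$

and in particular $\omega\le\theta$. The model has zero field and four parts.

- The *input tree* is a complete $b$-ary tree of height $K$ with strengths $\theta$.
- There are $b^K$ *sources*, each a gadget with parameter $1/(4t)$. Each leaf of the input tree is joined to the vertex $w_1$ of its own source by an edge of strength $\omega$.
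- The *receiver* is a gadget with parameter $\alpha^2$. Its vertex $w_1$ is joined to the root of the input tree with strength $\theta$.
- The *output tree* is a second complete $b$-ary tree of height $K$ with strengths $\theta$. Its root is joined to the vertex $w_2$ of the receiver with strength $\theta$.

All degrees are at most $\Delta$, and there are at most $C_1b^K$ vertices.

*Step 2: the largest fixed point is zero.* In this step all messages are those of $\nu^*$, and we use the upper bound in Fact 1. The upward messages in the output tree vanish, by induction from the leaves.

Consider a gadget with parameter $\tau$. Let $\eta$ be the external message into $w_1$ multiplied by the strength of its edge. Let $U$ be the largest hub-to-middle message. Then $U\le b\vartheta^2U+\vartheta\eta$, so

$$
U\le\vartheta\eta/\tau,\qquad\text{and the external message out of $w_1$ is at most } 2\vartheta U\le\eta/\tau.\tag{11}
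$$

Let $z$ be the largest message from a source to the input tree. The upward message from height $k$ of that tree is at most $\omega(b\theta)^kz$. Let $d_k$ be the largest message that a vertex at height $k$ receives from its parent, where the receiver acts as the parent of the root. By (11) and Fact 1,

$$
d_K\le\omega(b\theta)^Kz/\alpha^2,\qquad d_{k-1}\le\theta d_k+\omega(b\theta)^kz\quad(1\le k\le K).
$$

So the message from a leaf to its source is at most

$$
\theta d_0\le\omega z\Big[\frac{(b\theta^2)^K}{\alpha^2}+\sum_{k=1}^K(b\theta^2)^k\Big]\le\frac{C_0\,\omega(b\theta^2)^K}{\alpha^2}\,z .
$$

Apply (11) to the sources and use (10):

$$
z\le\frac{4t\,C_0\,\omega^2(b\theta^2)^K}{\alpha^2}\,z\le\frac z2 .
$$

Hence $z=0$. All messages in the input tree then vanish. By (11), so do those in the gadgets, and finally those in the output tree. Thus $\nu^*=0$ and $e_i^t=m_i(\nu^t)$.

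*Step 3: the sources decay slowly.* Let $v_s$ be the smallest hub-to-middle message in a source at time $s$. Using only the edges of that source, Fact 1 gives $v_0=1$ and $v_{s+2}\ge\tanh\big((1-\tfrac1{4t})v_s\big)$. Since $(1-\tfrac1{4t})^{2t}\ge1/2$, Fact 2 gives $v_{2t}^{-2}\le2(t+1)\le4t$. Therefore $v_t\ge v_{2t}\ge1/(2\sqrt t)$.

*Step 4: amplification.* From here on, all messages are taken at time $t$, and we use $\nu^t\ge T(\nu^t)$. Let $f_k$ be the smallest upward message from height $k$ of the input tree. Step 3 gives $f_0\ge c\,\omega/\sqrt t$, and Fact 1 gives $f_{k+1}\ge\tanh(b\theta f_k)$. Since $b\theta>1$, Fact 2 gives $f_K^{-2}\le C+C\alpha^{-6}$. The input to the receiver therefore satisfies

$$
\eta=\theta f_K\ge c\,\alpha^3 .
$$

*Step 5: the receiver.* Let $v$ be the smallest hub-to-middle message in the receiver. Let $v'\ge v$ be the smallest one not directed to $w_1$. Each message from a hub to $w_1$ is at least $\tanh((1-\alpha^2)v')$. This number is at most $v'$, so

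$$
v\ge\tanh\big((1-\alpha^2)v'\big).
$$

Each middle vertex sends at least $\vartheta v$ to each hub. The vertex $w_1$ sends at least $(\vartheta v+\eta)/(1+\vartheta v\eta)\ge\vartheta v+\eta/4$. Hence

$$
v'\ge\tanh\big((1-\alpha^2)v+\vartheta\eta/4\big).
$$

Suppose $v\le1/8$. The first inequality and Fact 3 give $v'\le(1+2\alpha^2)(v+v^3)$. So $v'\le2v$ and $v'\le v+2\alpha^2v+2v^3$. The second inequality and Fact 3 then give

$$
\vartheta\eta/4\le v'+(v')^3-(1-\alpha^2)v\le3\alpha^2v+10v^3 .
$$

Since $\eta\ge c\alpha^3$, it follows that $v\ge c\alpha$. The same bound is immediate if $v>1/8$.

*Step 6: the output tree.* The vertex $w_2$ sends at least $\vartheta v$ to the root of the output tree. By Fact 1, each of the $b^k$ vertices at depth $k$ has

$$
m_i(\nu^t)\ge\theta^{k+1}\vartheta v\ge c_1\theta^k\min\{1,b^{K/4}t^{-1/2}\}.\qquad∎
$$

**Unbounded degree.** Given $\beta>0$, fix $\Delta$ with $p>2$ and take $b^K\ge t^2$. Replace the output tree by arbitrarily many leaves, each joined to $w_2$ with strength $\theta$. Steps 2–5 are unchanged, and every new leaf has error at least $c$ at time $t$. Once these leaves form half of the graph, the average error is at least $c/2$, however large $t$ is.
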